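# Channel Coding in Random Access Communication with Arbitrary Interfering Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding theorems for random access usually assume that every codebook is drawn from an i.i.d. ensemble. A user who does not coordinate with the others cannot enforce this. We consider a receiver that wants the message of one user of a compound discrete memoryless multiple access channel. The other users employ arbitrary codebooks of given rates, which the receiver knows. Error probabilities are averaged over the messages of the desired user.

The achievable operation regions are characterized, up to boundary cases, by a single-letter formula whose converse covers all codes. With one interferer, no further assumption is needed. As its rate grows, the formula passes from the capacity of a compound channel to the random code capacity of an arbitrarily varying channel. With several interferers, all but one are assumed to use independent random interleavers whose depth grows, but more slowly than the codeword length. The formula can fail without them.

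The desired user needs only a vanishing rate of shared randomness, and none if the compound set is finite and not symmetrizable. On a known two-user channel that is symmetric in its inputs, deterministic codes withstand all codebooks of rate $R$ at every rate strictly between $R$ and the capacity, and at no positive rate below $R$.

**Index Terms:** arbitrarily varying channel, channel coding, compound channel, derandomization, random access

## I. Introduction

A random access user selects its rate without consulting the other users or the receiver. The receiver decodes when the rates and the channel allow it, and otherwise reports a collision. Luo and Ephremides [1] gave a coding theory for this model, and Wang and Luo [2] added error bounds at finite length. In [3], Wang and Luo extended the theory to compound channels and to receivers that want only one user's message. Their reduction treats each remaining user in one of two ways: it is decoded, or it is absorbed into a memoryless channel indexed by its rate. This choice is known to be optimal for i.i.d. codebooks [4]–[6].

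These results assume that the *other* users follow a prescribed ensemble. A receiver may be able to learn the codes of its neighbors, but it cannot choose them. A general code need not be either decodable or noise-like. We therefore ask what can be guaranteed when only the rates of the interfering codebooks, and possibly their compositions, are specified.

The problem differs from the classical models of channel uncertainty in two respects. First, the interference ranges over exponentially many sequences, from a set that only the receiver knows. This places it between the compound channel [7] and the arbitrarily varying channel (AVC) [8]. General compound channel formulas [9] give multi-letter expressions for such families. Second, the decoder depends on the interfering codebooks, of which there are doubly exponentially many. The usual ways of removing shared randomness take a union bound over a subexponential family of channels [10], [11], or over state sequences for one fixed decoder [12]. Neither applies here.

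The closest earlier results concern additive channels. Cheraghchi [13] built small code ensembles for general additive noise from lossless condensers. Bauwens and Zimand [14] treated the noiseless channel $Y=X\oplus S$, with an arbitrary set of $2^{NR}$ noise vectors known to the decoder. They obtained the optimal rate $1-R$ with $O(\log N)$ shared bits and efficient encoding. Both works rely on linearity. Our results cover every discrete memoryless channel, although with longer keys and no claim of efficiency.

For one interferer of rate $R$ and a known channel, we show that the capacity is
$$C(R)=\max_{P_X}\ \min_{P_{US}:\ I(S;Y|X,U)\le R} I(X;Y|U),\tag{1}$$
where $S$ is the interferer's input and $(U,S)$ is independent of $X$. Section II derives this from a theorem for $K$ users, unknown rates and a compound channel, in which users $3,\dots,K$ interleave their codewords. Section III reduces the desired user's shared randomness to a vanishing rate, and gives conditions under which it can be removed.

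Several ideas in the proofs come from earlier work. We track the empirical distribution of the receiver's beliefs, as Gossner and Tomala [15] do for repeated games. We decorrelate symbols by revealing a few of them, following [16], [17]. The converse uses random codebooks in the manner of channel resolvability [18]. The code of Section III combines concatenation [19] with list decoding followed by hashing [20]. Its reuse of randomness is suggested by the hybrid argument of Nisan and Wigderson [21].

## II. Random Multiple Access with Arbitrary Interfering Codebooks

Consider $K\ge2$ users and a slot of $N$ symbols. The receiver wants the message of user 1, whose input is $X\in\mathcal X$. The users in $\mathcal K=\{2,\dots,K\}$ are interferers, with inputs $S_k\in\mathcal S_k$. Write $S=(S_2,\dots,S_K)\in\mathcal S$. For $\mathcal D\subseteq\mathcal K$, write $S_{\mathcal D}=(S_k)_{k\in\mathcal D}$ and $r_{\mathcal D}=\sum_{k\in\mathcal D}r_k$.

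The channel $W(y|x,s)$ is memoryless, is fixed during the slot, and belongs to an arbitrary set $\mathcal W$. All alphabets are finite. Rates are in nats, except in the examples. Each user picks its rate from a set of at most $M$ values, and $\mathbf r$ denotes the rate vector. The rates of user 1 are positive.

User 1 holds a finite library $\{\mathcal C_\theta:\theta\in\Theta\}$. For each of its rates $r_1$, the codebook $\mathcal C_\theta$ has $\lfloor e^{Nr_1}\rfloor$ codewords. The random index $\theta$ is called the key. The code is *deterministic* if $|\Theta|=1$.

The slot is cut into frames of $\ell$ symbols, the last possibly shorter, where $\ell\to\infty$ and $\ell/N\to0$. Each user $k\ge3$ permutes the symbols within each frame uniformly at random, independently across users and frames. These interleavers are denoted by $\pi$. User 2 does not interleave, so for $K=2$ there are no interleavers.

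To each rate $r_k$ of an interferer we attach a nonempty closed set $\mathcal Q_k(r_k)$ of distributions on $\mathcal S_k$. It may express a composition, a cost constraint or an idle state. A codebook for this rate is *admissible* if it has at most $e^{Nr_k}$ words, each with type within $L^1$ distance $(\ell/N)^{1/3}$ of $\mathcal Q_k(r_k)$. The interferer is *unconstrained* if $\mathcal Q_k(r_k)$ contains all distributions.

The library is fixed first. The interferers then choose admissible codebooks, knowing the library but not $\theta$ or $\pi$. The receiver knows these codebooks, $\theta$ and $\pi$. It knows neither $\mathbf r$ nor $W$.

As in [3], an operation region $\mathcal R$ is a nonempty set of pairs $(\mathbf r,W)$. Let the message $w_1$ be uniform, with $w_1,\theta,\pi$ independent. For given interfering messages $w_{\mathcal K}$, the decoding error and collision miss detection probabilities are
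$$P_e=\Pr\{\text{output}\ne(w_1,r_1)\},\qquad(\mathbf r,W)\in\mathcal R,$$
$$\bar P_c=\Pr\{\text{output is neither }(w_1,r_1)\text{ nor a collision report}\},\qquad(\mathbf r,W)\notin\mathcal R.$$
The system error probability $P_{es}$ is the supremum of these quantities over $\mathbf r$, $W$ and $w_{\mathcal K}$. We call $\mathcal R$ *achievable* if some sequence of libraries satisfies
$$\max_{\text{admissible codebooks}}\ \min_{\text{decoders}}\ P_{es}\to0\qquad(N\to\infty).$$

For a distribution $P$ on $\mathcal X$, define
$$C(P,\mathbf r,W)=\min\ \max_{\mathcal D\subseteq\mathcal K}\ \big\{I(X,S_{\mathcal D};Y|U)-r_{\mathcal D}\big\}.\tag{2}$$
The minimum is over joint distributions
$$P(x)\,P_U(u)\prod_{k\in\mathcal K}P_{S_k|U}(s_k|u)\,W(y|x,s)\quad\text{with }P_{S_k}\in\mathcal Q_k(r_k)\text{ for all }k.$$
By Carathéodory's theorem, $2^{K-1}+\sum_k|\mathcal S_k|$ values of $U$ suffice. Hence the minimum is attained, and $C$ is uniformly continuous in $(P,W)$. Put
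$$\Delta(\mathcal R)=\min_{r_1}\ \max_P\ \inf_{(\mathbf r,W)\in\mathcal R(r_1)}\big[C(P,\mathbf r,W)-r_1\big].$$
Here $\mathcal R(r_1)$ is the part of $\mathcal R$ in which user 1 has rate $r_1$, and the minimum is over the rates for which this part is nonempty.

**Theorem 1.** *In the model above, $\mathcal R$ is achievable if $\Delta(\mathcal R)>0$. It is not achievable by any sequence of libraries if $\Delta(\mathcal R)<0$.*

The theorem is proved in Appendix B. Its direct part rests on a statement about a single codeword $\mathbf X\sim P^N$. A *test of exponent $E$* assigns to each $(\mathbf y,\pi)$ a set $\mathcal L(\mathbf y,\pi)\subseteq\mathcal X^N$ with
$$P^N(\mathcal L(\mathbf y,\pi))\le e^{-NE}.$$
Its *miss probability* is $\Pr\{\mathbf X\notin\mathcal L(\mathbf Y,\pi)\}$ when $\mathbf X$ is sent.

**Lemma 1.** *Fix $P$, $\mathbf r$ and $\gamma>0$. There is a $\delta>0$ with the following property. Suppose that each interferer $k$ has at most $e^{N(r_k+\delta)}$ words, all with types within $\delta$ of $\mathcal Q_k(r_k)$. Then for every $W$ there is a test of exponent $C(P,\mathbf r,W)-\gamma$ whose miss probability tends to zero as $N\ge\ell\to\infty$. The convergence is uniform in $W$, the codebooks and $w_{\mathcal K}$.*

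Appendix A gives the proof. With two users, Theorem 1 takes a simpler form.

**Corollary 1.** *Consider one unconstrained interferer of rate $R$ and a known channel. Every positive rate below $C(R)$ in (1) is achievable, and no rate above it is.*

*Proof.* The objective in (2) equals $I(X;Y|U)+[I(S;Y|X,U)-R]^+$. Suppose that $I(S;Y|X,U)>R$. Append to $U$ a copy of $S$ that is erased independently, with the probability that makes the new variable $U'$ satisfy $I(S;Y|X,U')=R$. Then
$$I(X;Y|U')=I(X,S;Y|U')-R\le I(X,S;Y|U)-R.$$
So the minimum may be restricted as in (1). ∎

At $R=0$, the formula gives the compound capacity $\max_P\min_sI(X;Y|S=s)$. For $R\ge\log|\mathcal S|$, it gives the AVC random code capacity $\max_P\min_{P_S}I(X;Y)$.

In general, an i.i.d. codebook is not the worst interference. Fix $P$ and a composition $P_S$, and let $0<R<I(S;Y|X)$. Against an i.i.d. codebook, the threshold is [4], [6]
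$$\min\{I(X;Y|S),\ I(X;Y|S)+I(S;Y)-R\}.$$
Taking $U$ in (2) to be an erased copy of $S$ gives
$$C(P,\mathbf r,W)\le I(X;Y|S)-R+R\,\frac{I(S;Y)}{I(S;Y|X)}.$$
This is strictly smaller whenever $0<I(S;Y)<I(S;Y|X)$.

*Example 1.* Let $Y=X+S$ be the binary adder channel, with rates in bits and $0\le R\le1$. For uniform $X$, we have $I(X;Y|U)=1-H(S|U)/2$ and $I(S;Y|X,U)=H(S|U)$. For any $P$, making $S$ uniform for a fraction $R$ of the time and constant otherwise gives $I(X;Y|U)=(1-R/2)H(X)$. Hence $C(R)=1-R/2$. Against a uniform i.i.d. codebook, the threshold is $\min\{1,\,3/2-R\}$.

*Example 2.* The interleavers cannot be dropped when $K\ge3$. Take binary inputs and $Y=(S_2\oplus S_3,\,Y')$, where $Y'$ is $X\oplus S_2$ erased with probability $1/2$. Let both interferers be unconstrained, with rate $1/2$ bit.

Put $h=H(S_2\oplus S_3|U)$. Conditional independence gives
$$H(S_2|S_2\oplus S_3,U)=H(S_2|U)+H(S_3|U)-h\le h.$$
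For uniform $X$, the sets $\mathcal D=\emptyset$ and $\mathcal D=\{2,3\}$ then show that (2) is at least $\min_h\max\{(1-h)/2,\ h-1/2\}=1/6$.

Now remove the interleaver. Let both interferers send uniform messages with the same $\lfloor N/2\rfloor\times N$ binary generator matrix $G$. The sum of their words is independent of the word of user 2. If $A$ is the set of unerased positions, it follows that
$$I(w_1;\mathbf Y|\theta)\le\mathbb E\big[|A|-\operatorname{rank}G_A\big].$$
For uniformly random $G$, the expected rank given $A$ is at least $\min\{|A|,\lfloor N/2\rfloor\}-1$. So some $G$ makes the bound $O(\sqrt N)$, and Fano's inequality excludes every positive rate. The shared linear code plays the same role as in the scheme of Körner and Marton [22].

## III. Short Keys and Deterministic Codes

The proof of Theorem 1 gives user 1 an i.i.d. codebook, whose key is exponentially long. The next theorem replaces it by a small library, and needs no assumption on the structure of the interference.

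An *interference process* is any joint distribution of a sequence $\mathbf S\in\mathcal S^N$ and finite-valued receiver side information $\pi$. It is independent of the message and key of user 1. Note that if the information density of $\mathbf X$ and $(\mathbf Y,\pi)$ is at least $NE$ with probability $1-\beta$, then thresholding it gives a test of exponent $E$ and miss probability $\beta$.

**Theorem 2.** *Fix the alphabets, a distribution $P$ with dyadic rational probabilities, and $r,\gamma,\varepsilon>0$. There are $\alpha,\beta>0$ such that, for all large $N$ and any number of messages $M_1\le e^{Nr}$, there is a library of at most $e^{\varepsilon N}$ equiprobable codebooks with the following property.*

*Let $W$ be any channel and $\mathcal A$ any finite family of interference processes. Suppose that one test of exponent $r+\gamma$ has miss probability at most $\beta$ under $W$ for every process in $\mathcal A$. Then the receiver can compute from $(\mathbf Y,\pi,\theta)$ a set of accepted messages such that:*

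*(a) Under $W$ and each process in $\mathcal A$, the transmitted uniform message is accepted with probability at least $1-\varepsilon$.*

*(b) Under every channel and every interference process, the probability of accepting some message that was not sent is at most $e^{-\alpha N/2}$. If user 1 instead sends a signal independent of $\theta$, the same bound holds for accepting any message.*

The proof is in Appendix C. The library is chosen before $W$ and $\mathcal A$, and only the decoder depends on them.

Call a finite set $\mathcal W$ *symmetrizable* if there is a conditional distribution $V$ on $\mathcal W\times\mathcal S$ such that, for all $x,x',y$,
$$\sum_{W,s}W(y|x,s)V(W,s|x')=\sum_{W,s}W(y|x',s)V(W,s|x).$$
Call a two-user channel *symmetric* if $\mathcal X=\mathcal S$ and $W(y|x,s)=W(y|s,x)$.

**Theorem 3.** *In the model of Section II:*

*(a) Every region with $\Delta(\mathcal R)>0$ is achievable with $\log|\Theta|=o(N)$.*

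*(b) If $\mathcal W$ is finite and not symmetrizable, every such region is achievable with a deterministic code for user 1.*

*(c) Consider one unconstrained interferer of rate $R$ and a known channel. Every rate $r$ with $R<r<C(R)$ is achievable with a deterministic code. If the channel is symmetric, no rate $0<r\le R$ is.*

The proof is in Appendix D. On a symmetric channel, part (c) and Corollary 1 settle every rate except $r=C(R)$. In Example 1, deterministic codes achieve the interval
$$R<r<1-R/2,$$
which is empty for $R\ge2/3$. Thus a user without a key can lose its guarantee by *lowering* its rate.

## IV. Conclusions

We characterized, up to boundary cases, the operation regions achievable for one user when the interfering codebooks are arbitrary and known to the receiver. With more than one interferer, the characterization assumes independent interleaving of depth $\ell\to\infty$, $\ell=o(N)$. A key of vanishing rate suffices for the desired user.

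Three cases are not settled here. We have no single-letter formula for several interferers without interleaving. For interleavers that span the whole slot, we prove only the direct part. For deterministic codes on the remaining symmetrizable two-user channels, the rates $r\le R$ are not characterized.

## Appendix

We will use the following consequence of the minimax theorem three times. A *rule* maps each observation to a subset of a finite set. The size of a subset is measured by a fixed nonnegative measure.

**Lemma 2.** *Consider finitely many hypotheses and observations. Suppose that for each prior on the hypotheses, some rule always has size at most $A>0$ and misses the true element with probability at most $\beta$. Then one rule always has size less than $2A$ and has miss probability at most $2\beta$ under every hypothesis.*

*Proof.* By the minimax theorem, some mixture of rules of size at most $A$ has miss probability at most $\beta$ under every hypothesis. Keep the elements that the mixture includes with probability greater than $1/2$. Both bounds follow from Markov's inequality. ∎

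### A. Proof of Lemma 1

For a distribution $q$ on $\mathcal S$, let $\Pr_q$ denote the distribution $P(x)q(s)W(y|x,s)$. Under it, put
$$I_{\mathcal D}(q)=I(X,S_{\mathcal D};Y),\qquad T(q)=\sum_{k\ge3}I(S_k;S_{\mathcal K\setminus\{k\}}).$$
Then $T(q)=0$ exactly when $q$ is a product distribution. For a probability measure $\nu$ on the set of all $q$, put
$$J(\nu)=\max_{\mathcal D}\Big\{\int I_{\mathcal D}\,d\nu-r_{\mathcal D}\Big\}.$$
The number $C=C(P,\mathbf r,W)$ is the minimum of $J(\nu)$ subject to two constraints: $\int T\,d\nu=0$, and the marginals of $\int q\,d\nu$ lie in the sets $\mathcal Q_k(r_k)$.

The pairs $(W,\nu)$ form a compact set, and $J-C$ is continuous on it. Hence there is a $\delta\in(0,\gamma/(4K)]$, independent of $W$, such that
$$J(\nu)\ge C-\gamma/4\tag{3}$$
whenever $\int T\,d\nu\le\delta$ and the marginals are within $2\delta$ of the sets $\mathcal Q_k(r_k)$.

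Fix $\eta>0$ so small that at most $e^{N\gamma/4}$ sequences in $(\mathcal S\cup\{*\})^N$ have $2\eta N$ or fewer entries different from $*$. Fix any prior on $w_{\mathcal K}$. All estimates below are uniform in this prior, the codebooks and $W$.

Write $S^{(i)}$ for the vector of interfering symbols at time $i$. Let $\pi_k(i)$ be the position, before interleaving, of the symbol $S^{(i)}_k$, and let $\pi(i)=(\pi_k(i))_k$. Let $B_1,\dots,B_N$ be independent Bernoulli($\eta$) variables, independent of the rest of the system. Put $Z_i=S^{(i)}$ if $B_i=1$, and $Z_i=*$ otherwise.

Let $\mathcal F_i$ be generated by $\pi(1),\dots,\pi(i)$ and $(X_j,Y_j,Z_j)_{j<i}$. Let $q_i$ be the conditional distribution of $S^{(i)}$ given $\mathcal F_i$. Then $(X_i,S^{(i)},Y_i)$ has distribution $\Pr_{q_i}$ given $\mathcal F_i$. Let $\hat\nu$ be the empirical distribution of $q_1,\dots,q_N$, and define
$$\Lambda_{\mathcal D}=\sum_{i=1}^N\log\frac{\Pr_{q_i}(Y_i|X_i,S^{(i)}_{\mathcal D})}{\Pr_{q_i}(Y_i)}.$$

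**Step I: A law of large numbers.** Let $f_i$ be a function chosen $\mathcal F_i$-measurably, with second moment under $\Pr_{q_i}$ at most a constant. Let $\xi_i$ be $f_i(X_i,S^{(i)},Y_i)$ minus its conditional mean given $\mathcal F_i$. Write
$$\sum_i\xi_i=\sum_i\frac{B_i}{\eta}\xi_i+\sum_i\Big(1-\frac{B_i}{\eta}\Big)\xi_i.$$
The terms of the first sum are martingale differences, because $B_i\xi_i$ is $\mathcal F_{i+1}$-measurable. The terms of the second are orthogonal, because $B_i$ is independent of $(\xi_1,\dots,\xi_i,B_1,\dots,B_{i-1})$. Therefore $\mathbb E(\sum_i\xi_i)^2=O(N/\eta)$.

The second moment of an information density is bounded in terms of $|\mathcal Y|$ alone. We may thus apply the estimate to the summands of $\Lambda_{\mathcal D}$, which gives
$$\Lambda_{\mathcal D}/N-\int I_{\mathcal D}\,d\hat\nu\to0\quad\text{in probability}.\tag{4}$$
Apply it also to the indicators of the symbols of $\mathcal S_k$. With probability tending to one, the $k$th marginal of $\int q\,d\hat\nu$ is within $\delta$ of the type of user $k$'s word. It is then within $2\delta$ of $\mathcal Q_k(r_k)$.

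**Step II: The distributions $q_i$ are nearly product.** Fix $k\ge3$, and put
$$h_i=H(S_k^{(i)}|\mathcal F_i),\qquad t_i=I\big(S_k^{(i)};S^{(i)}_{\mathcal K\setminus\{k\}}\,\big|\,\mathcal F_i\big).$$
Suppose that $i$ and $i+1$ lie in one frame. Let $\mathcal G$ be generated by $\mathcal F_i$ and $\pi(i+1)$. Since $\mathcal F_{i+1}$ contains $\mathcal G$ and $Z_i$,
$$h_{i+1}\le(1-\eta)H\big(S_k^{(i+1)}\big|\mathcal G\big)+\eta H\big(S_k^{(i+1)}\big|\mathcal G,S^{(i)}_{\mathcal K\setminus\{k\}}\big).$$

Exchanging $\pi_k(i)$ and $\pi_k(i+1)$ preserves their joint distribution with the messages, the other interleavers and the history before time $i$. It also leaves $\mathcal G$ unchanged. So we may replace $S_k^{(i+1)}$ by $S_k^{(i)}$ on the right. We may then replace $\mathcal G$ by $\mathcal F_i$, since $\pi(i+1)$ is independent of $S^{(i)}$ given $\mathcal F_i$. This gives $h_{i+1}\le h_i-\eta t_i$.

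The sum of $t_i$ over one frame is therefore at most $(1+1/\eta)\log|\mathcal S_k|$. There are at most $2N/\ell$ frames, so
$$\mathbb E\int T\,d\hat\nu\le\frac2\ell\Big(1+\frac1\eta\Big)\log|\mathcal S|\to0.$$
Together with Step I, this shows that $\hat\nu$ satisfies (3) with probability tending to one.

**Step III: Using the codebook sizes.** Fix $\mathcal D$ and a tuple of messages for the users in $\mathcal D$. Let $s^{(i)}_{\mathcal D}$ be the symbols that this tuple produces at time $i$. They are $\mathcal F_i$-measurable. Consider
$$\prod_{i=1}^N\frac{\Pr_{q_i}(Y_i|X_i,s^{(i)}_{\mathcal D})}{\Pr_{q_i}(Y_i|X_i)},$$
where a numerator is set to zero if $q_i$ gives $s^{(i)}_{\mathcal D}$ probability zero. Each factor is $\mathcal F_{i+1}$-measurable and has conditional mean at most one given $\mathcal F_i$. So the product has mean at most one.

For the transmitted tuple, the product equals $e^{\Lambda_{\mathcal D}-\Lambda_\emptyset}$. Sum over all tuples and use Markov's inequality. With probability at least $1-1/N$,
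$$\Lambda_{\mathcal D}-\Lambda_\emptyset\le N\big(r_{\mathcal D}+(K-1)\delta\big)+\log N.$$
Combining this for all $\mathcal D$ with (3) and (4), we obtain with probability tending to one
$$\Lambda_\emptyset\ge N\big(J(\hat\nu)-K\delta\big)\ge N(C-\gamma/2).\tag{5}$$

**Step IV: The test.** Regard $e^{\Lambda_\emptyset}$ as a function $F(\mathbf x,\mathbf y,\mathbf z,\pi)$. Define $q_i$ arbitrarily on histories of probability zero, and set a factor to zero if its denominator vanishes. The distribution $q_i$ depends on $\mathbf x$ only through $x_1,\dots,x_{i-1}$. Summing over $x_N,x_{N-1},\dots,x_1$ in turn therefore gives
$$\sum_{\mathbf x}P^N(\mathbf x)F(\mathbf x,\mathbf y,\mathbf z,\pi)\le1.$$

Let $\mathcal L(\mathbf y,\pi)$ consist of those $\mathbf x$ for which $F\ge e^{N(C-\gamma/2)}$ for some $\mathbf z$ with at most $2\eta N$ entries different from $*$. By the choice of $\eta$, this test has exponent $C-3\gamma/4$. With probability tending to one, the actual sequence $\mathbf Z$ has at most $2\eta N$ such entries and (5) holds. So the miss probability under the prior tends to zero. Lemma 2 gives one test for all $w_{\mathcal K}$, of exponent $C-\gamma$ for large $N$. ∎

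### B. Proof of Theorem 1

**Step I: Achievability.** Put $\gamma=\Delta(\mathcal R)/4$. For each rate $r_1$ that occurs in $\mathcal R$, continuity provides a dyadic distribution $P_{r_1}$ with
$$C(P_{r_1},\mathbf r,W)\ge r_1+3\gamma\quad\text{on }\mathcal R(r_1).$$

For each $\mathbf r$, select polynomially many representatives among the channels with $(\mathbf r,W)\in\mathcal R$, so that every such channel is within $N^{-2}$ of a representative in each entry. Passing to the representative changes the output distribution by $O(1/N)$ in total variation. For each $\mathbf r$ and each representative, Lemma 1 gives a test of exponent $r_1+2\gamma$.

Draw the codewords of rate $r_1$ independently from $P_{r_1}^N$. Use any fixed codebook for the rates that do not occur in $\mathcal R$. Accept a message and rate pair if its codeword passes one of the tests for that rate. Output the accepted pair if there is exactly one, and report a collision otherwise.

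A codeword that was not sent is independent of $(\mathbf Y,\pi)$. So, for all rates and channels, some wrong pair is accepted with probability at most $N^{O(1)}e^{-2N\gamma}$. Inside $\mathcal R$, the correct pair is accepted with probability $1-o(1)$. Hence $P_{es}\to0$.

**Step II: Codebooks for the converse.** Suppose that $\Delta(\mathcal R)<0$. Then there is a rate $r_1$ with the following property. For each $P$ there are $(\mathbf r,W)\in\mathcal R(r_1)$, a distribution of $(U,S)$ allowed in (2), and $\gamma>0$, such that
$$I(X,S_{\mathcal D};Y|U)<r_{\mathcal D}+r_1-4\gamma\quad\text{for all }\mathcal D.\tag{6}$$
The same choices satisfy (6) on a neighborhood of $P$. Finitely many such neighborhoods, say $n_0$, cover all distributions on $\mathcal X$.

For any library, one neighborhood $\mathcal O$ contains the type of the transmitted codeword of rate $r_1$ with probability at least $1/n_0$. Use the choices attached to $\mathcal O$.

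Draw an independent copy of $U$ for each frame, and let $U_i$ be its value at time $i$. Given these, give interferer $k$ a codebook of $M_k=\lfloor e^{Nr_k}\rfloor$ words, with all symbols drawn independently from $P_{S_k|U}(\cdot|U_i)$. Every fixed choice of the interleavers preserves this distribution, so we may take it to describe the interleaved codebooks. Let the interfering messages be independent and uniform, and reveal $\mathbf U$, $\mathbf r$ and $W$ to the receiver.

**Step III: Bounding the likelihood.** Given the codebooks, user 1 sees the channel
$$\bar W(\mathbf y|\mathbf x)=\frac1{\prod_{k\in\mathcal K}M_k}\sum_{w'_{\mathcal K}}W^N\big(\mathbf y|\mathbf x,\mathbf s(w'_{\mathcal K})\big).$$
Group the terms by the set $\mathcal D$ on which $w'_{\mathcal K}$ agrees with the transmitted tuple. Condition on $\mathbf U$, $\mathbf Y$ and the transmitted messages and words, and average over the other words. By Markov's inequality, with probability at least $1-e^{-N\gamma}$,
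$$\bar W(\mathbf Y|\mathbf X)\le e^{N\gamma}\sum_{\mathcal D}\frac{\prod_i\Pr(Y_i|X_i,S^{(i)}_{\mathcal D},U_i)}{\prod_{k\in\mathcal D}M_k}.\tag{7}$$
Here $\Pr$ refers to the single-letter distribution.

Fix a codeword $\mathbf x$ of type $\hat P\in\mathcal O$. Put $Q_{\hat P}(\mathbf y|\mathbf u)=\prod_i\Pr(y_i|u_i)$, computed with $X\sim\hat P$. The variable
$$\log\frac{\prod_i\Pr(Y_i|x_i,S^{(i)}_{\mathcal D},U_i)}{Q_{\hat P}(\mathbf Y|\mathbf U)}$$
has mean $NI(X,S_{\mathcal D};Y|U)$, evaluated at $\hat P$. The second moments of its $N$ summands add up to $N$ times the second moment of a single-letter information density, which is bounded. Different frames are independent, so its variance is $O(N\ell)=o(N^2)$.

By (6), this variable is at most $N(r_{\mathcal D}+r_1-3\gamma)$ with probability $1-o(1)$, uniformly in $\mathbf x$. Let $Q$ be the average of $Q_{\hat P}$ over the polynomially many types. Then (7) shows that
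$$\bar W(\mathbf Y|\mathbf X)\le e^{N(r_1-\gamma)}Q(\mathbf Y|\mathbf U)\tag{8}$$
with probability at least $1/n_0-o(1)$.

**Step IV: Bounding the error.** Given everything known to the receiver other than $\mathbf Y$, the decoding sets are disjoint. So the probability that (8) holds and decoding is correct is at most $e^{N(r_1-\gamma)}/\lfloor e^{Nr_1}\rfloor=o(1)$. Every decoder thus has average error at least $1/n_0-o(1)$.

The type of user $k$'s transmitted word has mean $P_{S_k}\in\mathcal Q_k(r_k)$ and variance $O(\ell/N)$. It therefore meets the admissibility condition with probability $1-o(1)$. Replace each word that violates the condition by a fixed word that meets it. This changes the transmission with probability $o(1)$. Any decoder for the modified codebooks can be run by a receiver that knows the original ones, so the error bound persists.

Consequently, for some admissible codebooks, every decoder has $P_{es}\ge1/n_0-o(1)$. ∎

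### C. Proof of Theorem 2

We start from a concatenated code with independent random inner maps. We then let randomly chosen groups of blocks share one inner map. The following lemma shows that the sharing hardly changes any output entropy, whatever the interference.

**Lemma 3.** *Let $L=ad^2$, with $a$ and $d$ positive integers. Let $(V_1,\dots,V_L,Z)$ be finite-valued, with any joint distribution. Let $\sigma$ be a uniform permutation of $\{1,\dots,L\}$, and let $g=(g_1,\dots,g_L)$ be finite-valued seeds with a common marginal distribution. Assume that $(\sigma,g)$ is independent of $(V_1,\dots,V_L,Z)$. Given all these variables, the outputs $Y_l$ are independent, and the distribution of $Y_l$ depends only on $(l,V_l,g_l)$. Each $V_l$ and each $Y_l$ takes at most $e^\Gamma$ values.*

*In the independent model, the seeds are independent of each other and of $\sigma$. In the tied model, $\sigma(1),\dots,\sigma(L)$ is cut into $d^2$ consecutive groups of size $a$, and each group shares one independently drawn seed. Then the values of $H(Y_1,\dots,Y_L|g,\sigma,Z)$ in the two models differ by at most $3\Gamma L/d$.*

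*Proof.* Put $V'_j=V_{\sigma(j)}$, and define $Y'_j$ and $g'_j$ likewise. Call the last $ad$ positions, which form $d$ whole groups, the reserve. Call the other groups active.

For $t\in\{0,a,\dots,(d-1)a\}$, let $A_t$ be the first $t$ reserve positions. Let $H_t$ be the entropy of the active outputs given the active seeds, $\sigma$, $Z$ and $V'_{A_t}$. In either model,
$$0\le H(Y_1,\dots,Y_L|g,\sigma,Z)-H_t\le2ad\,\Gamma.\tag{9}$$

We tie the active groups one at a time. Consider the step for a group $G$. Let $O$ consist of $\sigma$, $Z$, and the seeds and outputs of the other active groups. By the chain rule, this step changes $H_t$ only through the term
$$H(Y'_G\,|\,g'_G,O,V'_{A_t}).\tag{10}$$

Composing $\sigma$ with a fixed permutation of the positions in $G$ and the reserve preserves its distribution. It also preserves the information contained in $O$. Hence, for a set $A$ of these positions and another such position $j\notin A$, the entropy $H(V'_j|O,V'_A)$ depends only on $|A|$. Call it $h_{|A|}$. This sequence is nonincreasing and lies in $[0,\Gamma]$. It follows that
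$$\sum_{j\in G}H(V'_j|O,V'_{A_t})-H(V'_G|O,V'_{A_t})=ah_t-\sum_{i=0}^{a-1}h_{t+i}\le a(h_t-h_{t+a}).$$

The left side is the average divergence of the conditional distribution of $V'_G$ from the product of its marginals. The seeds $g'_G$ are independent of $(O,V'_{A_t},V'_G)$. Given the seeds, each $Y'_j$ arises from $V'_j$ through its own channel. By data processing, (10) lies between $\Sigma-a(h_t-h_{t+a})$ and $\Sigma$, where
$$\Sigma=\sum_{j\in G}H(Y'_j|g'_j,O,V'_{A_t}).$$

The sum $\Sigma$ is the same whether or not $G$ is tied. So the step changes $H_t$ by at most $a(h_t-h_{t+a})$. Averaged over the $d$ values of $t$, this is at most $a\Gamma/d$. There are fewer than $d^2$ steps, which contribute at most $ad\,\Gamma$ in total. Adding the error in (9) gives $3ad\,\Gamma=3\Gamma L/d$. ∎

**Step I: The library.** Put $\alpha=\min(\varepsilon,\gamma)/10$. Let $p_0$ be the least positive probability of $P$. Choose a positive integer $b$ such that $2^bP$ is integer-valued and
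$$(r+\gamma)\log(1/p_0)\le(\gamma/4)\,b\log2.\tag{11}$$
Choose an integer $a\ge4b/\varepsilon$. The constants $d$ and $\beta$ will be fixed in Step III. Cut the slot into $L=ad^2$ blocks of at most $m=\lceil N/L\rceil$ symbols.

Let $\mathbb H$ be a finite field with $e^{2\alpha N}\le|\mathbb H|\le2e^{2\alpha N}$. Assign to the messages $w$ distinct polynomials $p_w$ over $\mathbb H$, of degree at most $N$ and with zero constant term. For independent uniform $z,v\in\mathbb H$, form the tagged message
$$c=(w,\ p_w(z)+v).$$
It is independent of $z$ and uniform on a set $\mathcal M$ of size $M_1|\mathbb H|\le e^{N(r+\gamma/2)}$.

Let $\mathbb F$ be the field of size $2^{bm}$, and put $D=\lfloor\log|\mathcal M|/\log|\mathbb F|\rfloor$. Assign to the tagged messages distinct polynomials over $\mathbb F$ of degree at most $D$. Evaluate them at $L$ fixed distinct points to obtain symbols $c_1,\dots,c_L$. Two tagged messages agree in at most $D$ of these symbols, and (11) gives $p_0^{-Dm}\le e^{N\gamma/4}$.

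Fix a map $\psi:\mathbb F\to\mathcal X^m$ that takes the uniform distribution to $P^m$. In block $l$, send $\psi(g_{l1}c_l+g_{l0})$, truncated to the block length. The seeds $g_l=(g_{l1},g_{l0})$ are uniform on $\mathbb F^2$ and tied as in Lemma 3. The key is $\theta=(z,v,\sigma,g)$. For large $N$,
$$\log|\Theta|\le4\alpha N+(2b\log2)N/a+O(1)\le\varepsilon N.$$

**Step II: Independent seeds.** Fix any mixture of the processes in $\mathcal A$, and suppose first that the seeds are independent. The transmitted word then has distribution $P^N$, so it fails the given test with probability at most $\beta$.

Condition on $c$, the transmitted word, $\mathbf Y$ and $\pi$. The word of any $c'\ne c$ copies the transmitted word on the at most $D$ blocks where $c'_l=c_l$. On the other blocks it is i.i.d. with distribution $P$, because a random affine map has pairwise independent values. Its conditional distribution is therefore at most $e^{N\gamma/4}P^N$ pointwise.

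The probability that some $c'\ne c$ passes the test is thus at most
$$|\mathcal M|\,e^{N\gamma/4}e^{-N(r+\gamma)}\le e^{-N\gamma/4}.$$
Fano's inequality gives
$$H(c|\mathbf Y,g,\sigma,\pi)\le N\big(\beta(r+\gamma)+o(1)\big).$$

**Step III: Tied seeds.** In both models,
$$H(c|\mathbf Y,g,\sigma,\pi)=\log|\mathcal M|-H(\mathbf Y|g,\sigma,\pi)+H(\mathbf Y|g,\sigma,\pi,c).$$
Let $V_l$ consist of $c_l$ and the $l$th block of $\mathbf S$, and put $\Gamma=m\log(2^b|\mathcal S||\mathcal Y|)$. Apply Lemma 3 once with $Z=\pi$ and once with $Z=(\pi,c)$. In the tied model, we obtain
$$\frac1NH(c|\mathbf Y,g,\sigma,\pi)\le\beta(r+\gamma)+\frac{6\log(2^b|\mathcal S||\mathcal Y|)}d+o(1).$$
Choose $d$ large and $\beta$ small, so that the right side is at most $\alpha\varepsilon/2$ for large $N$. These choices do not depend on $W$ or $\mathcal A$.

List the tagged messages whose posterior probability given $(\mathbf Y,g,\sigma,\pi)$ is at least $e^{-\alpha N}$. There are at most $e^{\alpha N}$ of them. By Markov's inequality, the list misses $c$ with probability at most $\varepsilon/2$. Lemma 2 now gives one list, of size at most $2e^{\alpha N}$, that misses $c$ with probability at most $\varepsilon$ under every process in $\mathcal A$.

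**Step IV: Checking the tag.** Accept $w'$ if $(w',p_{w'}(z)+v)$ is on this list. Part (a) follows from Step III.

Under any channel and interference process, $z$ is jointly independent of $c=(w,t)$ and the list. A listed pair $(w',t')$ with $w'\ne w$ causes acceptance only if
$$p_{w'}(z)-p_w(z)=t'-t.$$
This equation has at most $N$ solutions $z$. A wrong message is therefore accepted with probability at most $2Ne^{\alpha N}/|\mathbb H|\le e^{-\alpha N/2}$.

If the transmitted signal is independent of $\theta$, then $v$ is independent of $z$ and the list. Each listed pair then causes acceptance with probability $1/|\mathbb H|$, and the same bound holds. This proves (b). ∎

### D. Proof of Theorem 3

**Part (a).** Take $\gamma$, the distributions $P_{r_1}$ and the tests of exponent $r_1+2\gamma$ from Step I of Appendix B. Fix $\varepsilon>0$. For each $r_1$ that occurs in $\mathcal R$, use the library of Theorem 2 with parameters $r=r_1+\gamma$, $\gamma$ and $\varepsilon/M$. Use independent keys for different rates, so that $\log|\Theta|\le\varepsilon N$.

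For each $\mathbf r$ and each representative channel, let $\mathcal A$ consist of the processes produced by the tuples $w_{\mathcal K}$. Theorem 2 turns the corresponding test into an acceptance rule. Output a message and rate pair if it is the only pair accepted by any of the rules, and report a collision otherwise.

There are polynomially many rules, so $P_{es}\le\varepsilon+o(1)$, uniformly over the interfering codebooks. Letting $\varepsilon$ decrease sufficiently slowly with $N$ proves (a).

**Part (b).** We use the prefix method of Ahlswede [12] and the following theorem of Csiszár and Narayan [23, Theorem 1]. If a finite AVC is not symmetrizable, there are $\kappa>0$ and deterministic codes of length $n$ with $M_0\ge e^{\kappa n}$ messages whose average error tends to zero uniformly over all state sequences. Necessarily $M_0\le2|\mathcal X|^n$ for large $n$. We apply this theorem with state $(W,s)$.

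Fix a small $\varepsilon>0$, and let $n$ be the least multiple of $\ell$ that is at least $2\varepsilon N/\kappa$. Put $M_1=\lfloor e^{Nr_1}\rfloor$. Write a message as a pair $(j,w')$, with $M_0$ values of $j$ and $\lceil M_1/M_0\rceil$ values of $w'$.

Send $j$ with the AVC code in the first $n$ symbols. Send $w'$ in the remaining $N-n$ symbols by the scheme of part (a), with key $\theta=j\bmod|\Theta|$. This key is within $e^{-\varepsilon N}$ of uniform in total variation.

If $\varepsilon$ is small enough, the interfering codebooks restricted to the last $N-n$ symbols satisfy the hypotheses of Lemma 1. Moreover, $\lceil M_1/M_0\rceil\le e^{(N-n)(r_1+\gamma)}$. So the analysis of part (a) applies to these symbols. The receiver decodes $j$ and then $w'$, with $P_{es}\le\varepsilon+o(1)$.

For small $\varepsilon$ we also have $M_0/M_1\to0$. Deleting the surplus messages thus increases the error by a factor of at most $1+o(1)$. Letting $\varepsilon$ decrease slowly proves (b).

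**Part (c).** Here $r>R$ makes a union bound possible, by a doubly exponential concentration argument of the kind used in [23]. Choose $P$ and $\gamma>0$ with $C(P,(r,R),W)\ge r+3\gamma$. Put $M_1=\lfloor e^{Nr}\rfloor$ and $n_1=N\lceil e^{NR}\rceil$.

Let $\mathcal P$ be the set of distributions on $\mathcal S^N$ with at most $e^{NR}$ atoms, all of whose masses are multiples of $1/n_1$. Then $\log|\mathcal P|=O(N^2e^{NR})$. Every prior on an admissible codebook is within $1/N$ of a member of $\mathcal P$ in total variation.

Fix $\mu\in\mathcal P$. Lemma 1 gives a test $\mathcal L$ of exponent $r+2\gamma$ with miss probability $o(1)$ under $\mu$. Put
$$\phi(\mathbf x)=\Pr\{\mathbf x\in\mathcal L(\mathbf Y)\},$$
where $\mathbf Y$ is the output for inputs drawn from $P^N$ and $\mu$. The mean of $\phi$ under $P^N$ is at most $e^{-N(r+2\gamma)}$. Remove from all sets $\mathcal L(\mathbf y)$ the words with $\phi(\mathbf x)>e^{-N(r+\gamma)}$. This raises the miss probability by at most $e^{-N\gamma}$.

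Draw $\mathbf X_1,\dots,\mathbf X_{M_1}$ independently from $P^N$. Given these words, let $f_j$ be the probability, when $\mathbf X_j$ is sent, that it fails the test or that some $\mathbf X_i$ with $i<j$ passes. Then $f_j\in[0,1]$ is a function of $\mathbf X_1,\dots,\mathbf X_j$, and
$$\mathbb E[f_j|\mathbf X_1,\dots,\mathbf X_{j-1}]\le o(1)+M_1e^{-N(r+\gamma)}=o(1).$$
By the Azuma–Hoeffding inequality, the average of the $f_j$ exceeds this bound by $1/N$ with probability at most $e^{-2M_1/N^2}$. The same holds with the order of the codewords reversed.

Since $r>R$, we have $2|\mathcal P|e^{-2M_1/N^2}\to0$. Hence there is one codebook for which every $\mu\in\mathcal P$ admits a decoder with average error $o(1)$. The same then holds for every prior on every admissible interfering codebook. Lemma 2, with counting measure and $A=1$, gives for each such codebook a decoder with error $o(1)$ for all its words.

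Finally, suppose that the channel is symmetric and $r\le R$. The interferer can then copy any deterministic codebook of user 1. The message pairs $(i,j)$ and $(j,i)$ produce the same output distribution. For $i\ne j$, their probabilities of correct decoding therefore add up to at most one. Averaging over all pairs gives $P_{es}\ge(1-1/M_1)/2$. ∎
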